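# Simplifying the Guarantees for Probability Flow Distance via Bernoulli's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability flow distance ($\mathtt{PFD}$) of Zhang et al. compares two distributions through the samples they generate from shared noise. Their main theorem bounds the number of samples needed to estimate it. The known proof combines Grönwall's inequality, Hoeffding's inequality, and a lossy passage to square roots. We give a short, self-contained proof that needs one integration and the inequalities of Markov and Bernoulli. With the same constant $\kappa$, it recovers the original bound and improves the dependence on the accuracy $\gamma$ from $\gamma^{-4}$ to $\gamma^{-2}$. We also (1) prove the metric axioms in a few lines, without densities or continuity of the mappings, and (2) show by example that a condition implicit in the original constant cannot be dropped when the noise horizon tends to infinity.

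## 1 Introduction

The probability flow ODE (PF-ODE) [SSK+21] turns Gaussian noise into data deterministically. Zhang et al. [ZHC+25] use it to define $\mathtt{PFD}$, the root mean square distance between the outputs of two such flows, and apply it to generalization in diffusion distillation. Two results support their use of it. Their Theorem 1 states that $\mathtt{PFD}$ is a metric. Their Theorem 2, which we regard as the main result, states that $\frac{\kappa^4}{2\gamma^4}\log\frac2\eta$ samples estimate it to accuracy $\gamma$ with probability $1-\eta$.

However, the proof of the estimation theorem takes a detour. It first controls $\mathtt{PFD}^2$ by a general concentration theorem, and then applies $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$. This last step produces the fourth powers. We know of no later proof of either theorem, so the original is our point of comparison.

**Our Contribution.** We show that working with the square root from the start is both easier and sharper.

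- **A direct proof of the estimation theorem.** After two uses of Bernoulli's inequality, both tails follow from the identity
$$\bigl(1+\sigma(a-\sigma)\bigr)\bigl(1-a(a-\sigma)\bigr)=1-(1+a\sigma)(a-\sigma)^2 .$$
The proof uses no concentration theorem, Taylor expansion, or optimization.

- **A short proof of the metric axioms.** Since $\mathtt{PFD}$ is an $L^2$ distance, we only need to show that a mapping determines its distribution. We do so at finite horizons as well as in the limit.

- **The scope of the estimation theorem.** At every finite horizon $T$, we prove the theorem under its original assumptions alone. As $T\to\infty$, we prove it whenever the timestep $T_\xi$ that defines $\kappa$ exists. The original proof asserts that this timestep always exists. We give an example in which it does not, and in which no finite $\kappa$ works.

## 2 Guarantees for Probability Flow Distance

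We recall the PF-ODE in Section 2.1, state the two theorems in Sections 2.2 and 2.3, and compare proofs in Section 2.4. Throughout, $\|\cdot\|$ is the Euclidean norm on $\mathbb R^n$ and $z\sim\mathcal N(0,I)$.

### 2.1 The Noise-to-Data Mapping

For a distribution $p$ on $\mathbb R^n$, write $p_t=p*\mathcal N(0,t^2I)$. With the noise schedule of [KAAL22], the PF-ODE is
$$\frac{\mathrm dx_t}{\mathrm dt}=-t\,\nabla\log p_t(x_t).\tag{1}$$
Solving it backward from a finite horizon $T>0$ gives a mapping $\Phi_p:x_T\mapsto x_0$. Let $x_t^p$ be the trajectory started at $x_T=Tz$, and let $Y_p=\Phi_p(Tz)$ be the generated sample. For $T=\infty$, $Y_p$ denotes the almost sure limit of these samples as $T\to\infty$. As in [ZHC+25], statements about that case presuppose the limit.

The PF-ODE is constructed so as to have the transport property
$$(\Phi_p)_\#\,p_T=p\quad(T<\infty),\qquad\qquad Y_p\sim p\quad(T=\infty),\tag{2}$$
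where $\#$ denotes pushforward. Zhang et al. take this property from [SSK+21], and Appendix D justifies it for arbitrary $p$. Our proof of the estimation theorem does not use it.

### 2.2 Metric Properties of $\mathtt{PFD}$

Following the theoretical part of [ZHC+25], we take the image descriptor to be the identity.

**Definition 1 (Probability flow distance [ZHC+25]).** For a horizon $T\in(0,\infty]$, set
$$D=\|Y_p-Y_q\|,\qquad \mathtt{PFD}(p,q)=\bigl(\mathbb E\,D^2\bigr)^{1/2}\in[0,\infty],$$
where $Y_p$ and $Y_q$ are generated from the same $z$.

**Theorem 1.** *At every horizon, and for all distributions $p,q,p'$:*

- *(Positivity) $\mathtt{PFD}(p,q)>0$ when $p\ne q$.*
- *(Identity) $\mathtt{PFD}(p,q)=0$ exactly when $p=q$.*
- *(Symmetry) $\mathtt{PFD}(p,q)=\mathtt{PFD}(q,p)$.*
- *(Triangle inequality) $\mathtt{PFD}(p,q)\le\mathtt{PFD}(p,p')+\mathtt{PFD}(p',q)$.*

The proof is in Appendix B.

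### 2.3 Finite-Sample Estimation of $\mathtt{PFD}$

Independent noise vectors give independent copies $D_1,\dots,D_M$ of $D$, and hence the estimate
$$\widehat{\mathtt{PFD}}(p,q)=\Bigl(\frac1M\sum_{i=1}^M D_i^2\Bigr)^{1/2}.$$
We analyze it under the hypotheses of [ZHC+25].

**Assumption 1.** There are constants $L,\epsilon>0$ such that, at every time $0\le t\le T$:

(i) *(Lipschitz scores)* $\nabla\log p_t$ and $\nabla\log q_t$ are $L$-Lipschitz.

(ii) *(Close scores)* $\|\nabla\log p_t(x)-\nabla\log q_t(x)\|\le\epsilon$ for all $x$.

The constant in the theorem also involves a number $\xi>0$ and a finite deterministic timestep $T_\xi\le T$. In [ZHC+25], $T_\xi$ is specified by requiring $\|x^p_t-x^q_t\|\le\xi$ for all $t\ge T_\xi$. We need this only at $T_\xi$ itself:
$$\|x^p_{T_\xi}-x^q_{T_\xi}\|\le\xi\quad\text{almost surely}.\tag{3}$$
For $T=\infty$, the left side means its $\limsup$ as $T\to\infty$. **For finite $T$, condition (3) places no restriction on $p$ and $q$.** The trajectories start together, so $T_\xi=T$ always satisfies it.

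**Theorem 2.** *Suppose Assumption 1 holds. Let $\xi,T_\xi$ be any pair satisfying (3), and put*
$$\kappa=e^{LT_\xi^2/2}\,\xi+\frac\epsilon L\bigl(e^{LT_\xi^2/2}-1\bigr).$$
*Then, for $0<\gamma<\kappa$,*
$$\mathbb P\Bigl(\bigl|\widehat{\mathtt{PFD}}(p,q)-\mathtt{PFD}(p,q)\bigr|>\gamma\Bigr)\le2\Bigl(1-\frac{\gamma^2}{\kappa^2}\Bigr)^M.\tag{4}$$
*Moreover, for all $\gamma>0$ and $\eta\in(0,1)$, the error is at most $\gamma$ with probability at least $1-\eta$ once*
$$M\ge\min\Bigl\{\frac{\kappa^4}{2\gamma^4},\ \frac{\kappa^2}{\gamma^2}\Bigr\}\log\frac2\eta.\tag{5}$$

The proof is in Appendix B. The first entry of the minimum gives Theorem 2 of [ZHC+25]. The second entry is smaller whenever $\gamma<\kappa/\sqrt2$. At $\gamma=\kappa/100$, it is smaller by a factor of $5000$.

### 2.4 Advantages over the Existing Proofs

Table 1 lists what each argument uses.

**Table 1: Proof comparison.**

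| | [ZHC+25] | This paper |
|---|---|---|
| Identity property | Continuity of the mappings; differentiation of distribution functions | Pushforward; total variation if $T<\infty$ |
| Bound $D\le\kappa$ | Grönwall's inequality | The same idea, as one integration |
| Concentration | Hoeffding's inequality | Markov's and Bernoulli's inequalities |
| Passage to square roots | Separate step | Not needed |
| Dependence on $\gamma$ | $\gamma^{-4}$ | $\gamma^{-2}$ |

**Fewer ingredients.** The usual proof of Hoeffding's inequality also starts with Markov's inequality and a convexity bound. It then estimates the second derivative of a logarithmic moment generating function, applies Taylor's theorem, and optimizes a parameter. Our argument replaces those three steps, and the passage to square roots, by one multiplication.

**Sharpness.** Given only $0\le D\le\kappa$, bound (4) is optimal up to its factor $2$. To see this, let $D=\kappa$ with probability $s^2/\kappa^2$ and $D=0$ otherwise, where $\gamma<s<\kappa$. The true value is $s$, while the estimate is $0$ with probability $(1-s^2/\kappa^2)^M$. Now let $s\downarrow\gamma$.

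## 3 Behavior at Large Horizons

Zhang et al. define their estimator with $T\to\infty$. They obtain $T_\xi$ from a limit argument at a fixed noise vector, which does not provide one timestep valid for all noise vectors and all horizons. The next example shows that no other argument can provide it.

**Example 1.** *Let $q$ be the standard logistic distribution on $\mathbb R$, and let $p$ be its dilation by $2$. Assumption 1 holds at every horizon with $L=\epsilon=2$. Yet for all $\kappa,\gamma>0$ there are $M$ and $\eta\in(0,1)$ with $M=\frac{\kappa^4}{2\gamma^4}\log\frac2\eta$ such that*
$$\mathbb P\Bigl(\bigl|\widehat{\mathtt{PFD}}(p,q)-\mathtt{PFD}(p,q)\bigr|>\gamma\Bigr)>\eta$$
*for $T=\infty$ and for all sufficiently large finite $T$.*

The proof is in Appendix C. The original theorem is therefore false if it is read as deriving a horizon-independent $\kappa$ from Assumption 1 alone. At finite horizons, $T_\xi$ must be allowed to depend on $T$. In the limit, its existence is a hypothesis. Theorem 2 covers both readings.

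**Bounded data and descriptors.** Our proof uses Assumption 1 and (3) only to obtain $D\le\kappa$. Hence (4) and (5) hold with $\kappa$ replaced by any positive almost sure bound on $D$. For $T=\infty$, if $p$ and $q$ are supported in a common set of diameter $B$, then (2) gives the bound $B$. If samples are compared through a unit-norm image descriptor, the bound is $2$ at every horizon.

## 4 Discussion & Conclusion

Both guarantees for $\mathtt{PFD}$ have elementary explanations. It is a metric because $p\mapsto Y_p$ is injective. It can be estimated at rate $M^{-1/2}$ because the root mean square of any bounded variable can be, however small its true value. Regularity of the scores serves only to supply the bound, and at infinite horizon Assumption 1 does not supply one by itself.

---

Appendix A credits earlier work. Appendix B proves the two theorems, Appendix C verifies Example 1, and Appendix D records the standard background on the flow.

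## A Related Works

### A.1 Probability Flow Mappings

The definition of $\mathtt{PFD}$, the metric statement, the constant $\kappa$, and the plan of bounding $D$ before applying concentration are due to [ZHC+25]. Step 1 in our proof of Theorem 2 is their Grönwall estimate, written with a logarithmic derivative.

After a change of time and scale, the infinite-horizon mapping is the heat flow map of Kim and Milman [KM12]. Its $L^2$ and $L^\infty$ stability is studied in [CPZ25], under semiconcavity and related hypotheses. The work [CEP26] proves stability in relative entropy and Wasserstein distance, and constructs the map for every target with finite second moment. Our proof of Theorem 1 applies to that construction too, since it needs only $Y_p\sim p$.

The total variation step in that proof is the classical argument, associated with Markov and Doeblin, that a chain with overlapping transition laws has at most one stationary distribution. Here the chain is $x\mapsto\Phi(x+Tz)$.

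### A.2 Concentration of Square Roots

The exponential moment method goes back to Bernstein and Chernoff [Che52]; see [Mul18] for an exposition. Bounding the exponential by its chord, which is Bernoulli's inequality, is also the starting point of [Hoe63]. Tail bounds for the square root of a binomial proportion are due to Okamoto [Oka59].

We do not claim (4) as a new inequality for bounded variables. It can also be deduced from the relative entropy bound in [Hoe63, Theorem 1] by comparison with the Bhattacharyya coefficient. Our simplification is to choose the base $r=a/\sigma$ and use the chord bound a second time, which avoids relative entropy altogether.

## B Proofs for Section 2

**Proof of Theorem 1.** By definition, $\mathtt{PFD}(p,q)=\|Y_p-Y_q\|_{L^2}$. This gives nonnegativity, symmetry, the triangle inequality, and $\mathtt{PFD}(p,p)=0$. It remains to show that $Y_p=Y_q$ almost surely forces $p=q$. For $T=\infty$, this is immediate from (2).

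For $T<\infty$, the mappings $\Phi_p$ and $\Phi_q$ agree Lebesgue almost everywhere, so (2) gives $p-q=(\Phi_p)_\#(p_T-q_T)$. Suppose $p\ne q$, and let $p-q=\mu-\nu$ be the Jordan decomposition. Both parts are nonzero, so their convolutions $\mu_T,\nu_T$ with $\mathcal N(0,T^2I)$ have everywhere positive densities. Pushforward does not increase the total variation norm $\|\cdot\|_1$. Therefore
$$\|p-q\|_1\le\int|\mu_T-\nu_T|<\int(\mu_T+\nu_T)=\|p-q\|_1,$$
a contradiction. ∎

**Proof of Theorem 2.**

*Step 1: $D\le\kappa$.* For a finite horizon, put $u(t)=\epsilon+L\|x^p_t-x^q_t\|$. This function is positive and absolutely continuous. By (1) and Assumption 1, for almost every $t$,
$$|u'(t)|\le Lt\,\bigl\|\nabla\log p_t(x^p_t)-\nabla\log q_t(x^q_t)\bigr\|\le Lt\,u(t).$$
Integrating $|(\log u)'|\le Lt$ gives $u(0)\le e^{LT_\xi^2/2}u(T_\xi)$. Now apply (3), after letting $T\to\infty$ in the infinite-horizon case:
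$$\epsilon+LD\le e^{LT_\xi^2/2}(\epsilon+L\xi)=\epsilon+L\kappa .$$

*Step 2: both tails.* Set
$$X_i=D_i^2/\kappa^2\in[0,1],\qquad\sigma=\mathtt{PFD}/\kappa,\qquad\hat\sigma=\widehat{\mathtt{PFD}}/\kappa,\qquad\delta=\gamma/\kappa.$$
Then $\mathbb EX_i=\sigma^2$ and $\sum_iX_i=M\hat\sigma^2$. If $\sigma=0$ or $\delta\ge1$, then $|\hat\sigma-\sigma|\le\delta$ almost surely and there is nothing to prove. So assume $\sigma>0$ and $\delta<1$.

Let $E$ be either the event $\{\hat\sigma>a\}$ with $a=\sigma+\delta$, or the event $\{\hat\sigma<a\}$ with $a=\sigma-\delta$. We may assume $0<a<1$, since otherwise $\mathbb P(E)=0$. Put $r=a/\sigma$. Bernoulli's inequality states that $b^x\le1+x(b-1)$ for $b>0$ and $x\in[0,1]$. Applying it to $r^{X_i}$ and to $(1/r)^{a^2}$ gives
$$\mathbb E\,r^{X_i-a^2}\le\bigl(1+\sigma(a-\sigma)\bigr)\bigl(1-a(a-\sigma)\bigr)=1-(1+a\sigma)\delta^2\le1-\delta^2 .$$
On $E$, the numbers $\log r$ and $\hat\sigma^2-a^2$ have the same sign, so $\prod_ir^{X_i-a^2}=r^{M(\hat\sigma^2-a^2)}\ge1$. Markov's inequality and independence give $\mathbb P(E)\le(1-\delta^2)^M$. Adding the two tails proves (4).

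*Step 3: the sample size.* Since $4v(1-v)\le1$, we have $\frac1{1-v}\ge\max\{4v,1\}$ on $[0,1)$. Integrating over $[0,\delta^2]$ gives
$$-\log(1-\delta^2)\ge\max\{2\delta^4,\delta^2\}.$$
Thus (5) makes the right side of (4) at most $\eta$. ∎

## C Proof for Section 3

**Proof of Example 1.**

*The assumption holds.* The logistic distribution function is $F(x)=1/(1+e^{-x})$, with density $f=F(1-F)\le\frac14$. We have $f'=(1-2F)f$ and $f''=(1-6f)f$. Hence the inequalities $|h'|\le h$ and $|h''|\le h$ hold for $h=f$, and also for the density $h(x)=\frac12f(x/2)$ of $p$.

Convolution with a Gaussian preserves both inequalities. So for $h=p_t$ and $h=q_t$,
$$|(\log h)'|\le1,\qquad|(\log h)''|=\bigl|h''/h-(h'/h)^2\bigr|\le2 .$$
This gives Assumption 1 with $L=\epsilon=2$.

*The limiting mappings.* Let $F_p$, $F_{p_T}$, and $G$ be the distribution functions of $p$, $p_T$, and $\mathcal N(0,1)$. The flow of a Lipschitz field on $\mathbb R$ is strictly increasing, so (2) gives $\Phi_p=F_p^{-1}\circ F_{p_T}$. By dominated convergence,
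$$F_{p_T}(Tz)=\int G(z-x/T)\,p(\mathrm dx)\longrightarrow G(z).$$
The same holds for $q$. At $T=\infty$, therefore, $Y_q=F^{-1}(G(z))$ and $Y_p=2Y_q$. Thus $D=|Y_q|$, and for $s\ge0$,
$$e^{-s}\le\mathbb P(D>s)=\frac2{1+e^s}\le2e^{-s}.$$
In particular, $\mathbb ED^2\le\int_0^\infty4se^{-s}\,\mathrm ds=4$.

*The bound fails.* Let $S,S'$ be independent copies of $\widehat{\mathtt{PFD}}(p,q)$. At $T=\infty$, Markov's inequality gives $\mathbb P(S'\le3)\ge\frac12$. Since $S\ge D_1/\sqrt M$,
$$\mathbb P(S-S'>2\gamma)\ge\tfrac12\,\mathbb P\bigl(D_1>(3+2\gamma)\sqrt M\bigr)\ge\tfrac12e^{-(3+2\gamma)\sqrt M}.$$
Put $\eta=2e^{-2M\gamma^4/\kappa^4}$, and fix $M$ so large that the right side exceeds $2\eta$. In particular, $\eta<1$.

The finite-horizon estimates converge almost surely as $T\to\infty$. By Fatou's lemma, $\mathbb P(S-S'>2\gamma)>2\eta$ also holds for all large finite $T$. On this event, at least one of $S,S'$ is more than $\gamma$ away from $\mathtt{PFD}(p,q)$. The two have the same law, so each fails with probability greater than $\eta$. ∎

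## D Further Discussion of the Transport Property

This appendix justifies the background fact (2), shared with [ZHC+25], without regularity assumptions on $p$.

We use the following case of [AGS08, Proposition 8.1.8]. Let $\rho_t$ be a weakly continuous curve of probability measures on a compact time interval, solving $\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0$. Suppose that $v$ is smooth and $\iint\|v_t\|\,\mathrm d\rho_t\,\mathrm dt<\infty$. Then the solution of $\dot x_t=v_t(x_t)$, started from the initial law, almost surely exists on the whole interval and has law $\rho_t$ at time $t$.

For $t>0$, the field $v_t=-t\nabla\log p_t$ is smooth, and $\partial_tp_t=t\Delta p_t=-\nabla\cdot(p_tv_t)$. Differentiating the Gaussian kernel gives
$$\int\|v_t\|\,p_t=t\int\|\nabla p_t\|\le\mathbb E\|z\|\le\sqrt n .$$
Apply the proposition backward in time on $[T/k,T]$ for each integer $k\ge2$. A trajectory started from $x_T\sim p_T$ then exists on $(0,T]$, satisfies $x_t\sim p_t$, and has expected length at most $T\sqrt n$. Almost surely, it therefore extends to an absolutely continuous path on $[0,T]$, and its endpoint has law $p$. Since $p_T$ has a positive density, $\Phi_p$ is defined Lebesgue almost everywhere. This proves the first half of (2).

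For the second half, pushing forward by $\Phi_p$ at horizon $T$ gives
$$\|\mathrm{Law}(Y_p)-p\|_1\le\|\mathcal N(0,T^2I)-p_T\|_1\le\int\|\mathcal N(0,I)-\mathcal N(x/T,I)\|_1\,p(\mathrm dx).$$
The right side tends to $0$ as $T\to\infty$ by dominated convergence. Hence an almost sure limit of the generated samples has law $p$. ∎
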